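# Signed Averaging Matches Noise-Tolerant Least-Core Computation in Games Closed under Mixing and Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

The least core can expose harmful players that the Shapley value overlooks, but its definition involves every coalition. We ask how much of this ability a scalable method can keep. Consider any class of bounded $n$-player games closed under mixing games and merging players. Suppose an algorithm tolerates errors of size $n^{-\theta}$ in coalition values, for some $\theta<1$, and makes $\exp(n^{o(1)})$ adaptive queries. We prove that its worst-case least-core guarantee is attained, up to an additive $o(1)$, by a signed average of marginal contributions estimated from polynomially many nonadaptive samples. The weights may depend on the game's learning curve, and in general we prove only that they exist. The same reduction holds for guarantees on contextual distractors. For $\theta<2/3$, under a standard circuit assumption, it also holds for polynomial-time algorithms that read the model itself. Our general reduction fails for every $\theta>1$. For bounded-order interactions and $1/2<\theta<2/3$, we determine the optimal error. For XOS games with exact queries, a truncated Shapley value approximates the least core within $4.146\ldots$, and any smaller factor requires exponentially many queries.

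## 1 Introduction

Game-theoretic attribution offers two ways to divide a model's output among its features or training examples. The Shapley value averages marginal contributions. The least core minimizes the largest underpayment of any coalition. Nagarajan et al. (2026) showed that the difference matters for *contextual distractors*, groups that may help in partial inputs but lower the value of the complete input.

The obstacle is computation. Kera et al. (2026) found that sampling coalitions weakens distractor identification for the least-core selectors they tested. Their entropic least core retains it in their experiments by enumerating all coalitions. They ask for an approximation technique that keeps this ability and comes with guarantees. There are many candidates, including adaptive sampling, constraint generation, and methods that inspect the model.

In this study, we analyze these candidates together. Under two closure assumptions and a mild demand for noise tolerance, the best worst-case guarantee among them is attained by an *average*. The average may use negative weights and may adapt them to the mean value of coalitions of each size. It needs no search for violated coalitions and no estimate of pairwise interactions.

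The proof is a duality. If no choice of weights works, the minimax theorem produces a mixture of games in which an underpaid group has nearly the same mean marginal contributions as everyone else. Spreading this group over many players hides it from every noise-tolerant algorithm with a subexponential budget.

Our contributions are as follows.

- We reduce noise-tolerant attribution to averaging, for all specifications closed under mixing and merging (Theorem 4.3). This covers additive and multiplicative least-core guarantees, and negative-credit guarantees for distractors.
- We extend the reduction to algorithms that receive a circuit for the game, for $\theta<2/3$ and assuming SAT is hard for circuits (Theorem 4.5). We also show that the range $\theta<1$ in Theorem 4.3 cannot be extended past $1$ (Proposition 4.6).
- For games of bounded interaction order and $1/2<\theta<2/3$, we express the optimal error as a finite-dimensional program and approach it in polynomial time (Theorem 5.1).
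- For XOS games with exact queries, we find the optimal approximation factor, $4.146\ldots$. The Shapley value's factor is $\Theta(\log n)$ (Theorem 6.1).

## 2 Related work

Yan and Procaccia (2021) proposed the least core for attribution and showed that a sampled linear program controls the excess of most coalitions. Related sampling guarantees appear in Balcan et al. (2015) and Harris et al. (2026), and Gemp et al. (2024) developed iterative solvers. Our guarantees concern every coalition, including the rare ones through which distractors act. Worst-case approximation has been studied for particular classes. For example, Schulz and Uhan (2013) obtained a factor-two allocation for submodular profit games.

Our rules are built from Owen's (1972) multilinear extension, semivalues (Dubey et al., 1981), and additive normalization (Ruiz et al., 1998). Neyman (1977) proved that continuous linear values of nonatomic games depend only on a neighborhood of the diagonal. Our theorem is a computational counterpart, for algorithms that need not be linear.

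The closest technique is the symmetry gap of Vondrák (2013), which hides a partition to prove lower bounds for submodular optimization. Dobzinski and Vondrák (2012) used list decoding to transfer such bounds to explicitly represented functions. We use both ideas. Our addition is that, for attribution, failure of this construction yields an algorithm, whatever the class. Raghavendra (2008) and Ene et al. (2013) connect hardness with relaxations in a similar spirit for constraint satisfaction. The minimax step follows the classical argument for the optimality of linear methods in optimal recovery (Bakhvalov, 1971).

## 3 Preliminaries

A game on a set $N$ of $n\ge2$ players is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. A payoff $x$ is *efficient* if $x(N)=v(N)$.

### 3.1 Shapley value and least core

The maximum excess and the least-core value are
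$$
\hat\varepsilon_v(x)=\max_{S\subseteq N}\bigl(v(S)-x(S)\bigr),\qquad
\varepsilon^*(v)=\min_{x(N)=v(N)}\hat\varepsilon_v(x).
$$
As in Nagarajan et al. (2026), this convention makes $\varepsilon^*\ge0$.

Let $F(y)$ be the expected value of a coalition that contains each player $i$ independently with probability $y_i$. The *order* of $v$ is the degree of this polynomial. Define
$$
g(t)=F(t\mathbf 1),\qquad \psi_i(t)=\partial_iF(t\mathbf 1),\qquad \psi_O=\sum_{i\in O}\psi_i .
$$
We call $g$ the *learning curve*. The number $\psi_i(t)$ is the mean marginal contribution of $i$ when the other players are included at rate $t$. We have $\psi_N=g'$, and the Shapley value is $\int_0^1\psi_i(t)\,dt$.

### 3.2 Averaging rules

**Definition 3.1 (Averaging rule).** An averaging rule returns the efficient payoff
$$
x_i=\frac{v(N)}n+\int_0^1\Bigl(\psi_i(t)-\frac{g'(t)}n\Bigr)\,d\mu(t).\tag{1}
$$
Here $\mu$ is a finite signed measure, with total variation $\|\mu\|$, that depends only on $n$ and $g$. The *sampled version* replaces each $\psi_i$ by a sample mean and $g'$ by the sum of these means, both in (1) and in the choice of $\mu$.

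Lebesgue measure gives the Shapley value. A point mass at $1/2$ gives the additively normalized Banzhaf value.

### 3.3 Contextual distractors and a motivating example

Following Nagarajan et al. (2026), a nonempty group $D$ is a *$\gamma$-contextual distractor* if $v(N\setminus D)-v(N)\ge\gamma>0$.

Consider the six-player game of Kera et al. (2026). Four useful players have additive values $m=(6,8,12,14)$, and two distractors have additive value $5$ each. The coalition consisting of exactly the useful players earns a bonus of $60$. For a useful player $i$ and a distractor $j$,
$$
\psi_i(t)=m_i+60t^3(1-t)^2,\qquad \psi_j(t)=5-60t^4(1-t)>0 .
$$
The distractors thus look helpful at every inclusion rate. A contrast between two rates exposes them. Take $\mu=\frac{243}{64}\delta_{2/3}-\frac{179}{64}\delta_0$.

| Player | Shapley | Nucleolus | Rule (1) |
|---|---|---|---|
| useful $i$ | $m_i+1$ | $m_i+7.5$ | $m_i+7.5$ |
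| each distractor | $3$ | $-10$ | $-10$ |

The Shapley and nucleolus columns are from Kera et al. (2026). Signed averaging can therefore succeed where the Shapley value fails.

## 4 Reduction to averaging

### 4.1 Definitions and main theorem

A *requirement* is a triple $(v,O,c)$ with $\|v\|_\infty\le1$, $\emptyset\ne O\subsetneq N$, and $c\le1$. It asks that $x(O)\ge c$ in the game $v$.

For a map $\pi:N\to N'$, let $v^\pi(S)=v(\pi^{-1}(S))$. This operation renames players, merges those with the same image, and adds null players.

**Definition 4.1 (Specification).** A specification $\mathcal K$ is a set of requirements with two properties.

- *Mixing:* for fixed $N$ and $O$, the pairs $(v,c)$ with $(v,O,c)\in\mathcal K$ form a convex set.
- *Merging:* if $(v,O,c)\in\mathcal K$ and $\pi^{-1}(O')=O$, then $(v^\pi,O',c)\in\mathcal K$.

Call a class $\mathcal C$ of games with values in $[-1,1]$ *regular* if it is closed under convex combinations and all maps $v\mapsto v^\pi$. Among games with these values, the monotone, submodular, supermodular, subadditive, superadditive, and XOS games each form a regular class. So do the games of order at most $k$.

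Each regular class gives two kinds of specification.

**Least-core guarantees.** Fix $\rho,b\ge0$. Take all requirements with $v\in\mathcal C$ and $c\le v(O)-\rho\varepsilon^*(v)-b$. Mixing holds because $\varepsilon^*$ is convex. Merging holds because adding up the payoffs of merged players gives $\varepsilon^*(v^\pi)\le\varepsilon^*(v)$.

**Distractor guarantees.** Fix $0<\sigma\le\gamma$. Take all requirements $(v,N\setminus D,c)$ with $v\in\mathcal C$, $D$ a $\gamma$-contextual distractor, and $c\le v(N)+\sigma$. For efficient payoffs, these ask that $x(D)\le-\sigma$.

**Definition 4.2 (Noise-tolerant algorithm).** An algorithm queries a game $u$, adaptively and using randomness, and returns $x$ with $x(N)=u(N)$. It has *budget* $Q$ if it always makes at most $Q$ queries and returns $\|x\|_1\le Q$. It has *error $e\ge 0$ on $\mathcal K$ under noise $\tau$* if
$$
\mathbb E\,x(O)\ge c-e\qquad\text{whenever }(v,O,c)\in\mathcal K\text{ and }\|u-v\|_\infty\le\tau .
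$$

One may read $\tau$ as evaluation error or as misspecification of the class. Exact least-core computation tolerates any $\tau=o(1)$. The Shapley value moves by $O(\tau\sqrt n)$ in $\ell_1$, by (4) below. For $\theta>1/2$, tolerance of noise $n^{-\theta}$ is therefore a property that both solutions already have.

**Theorem 4.3 (Reduction to averaging).** *Let $\mathcal K$ be a specification, and fix $0<\theta<1$, $0<\beta<1-\theta$, and $e\ge0$. Suppose an algorithm with budget $\exp(n^\beta)$ has error $e+o(1)$ on $\mathcal K$ under noise $n^{-\theta}$. Then there are a constant $C=C(\theta,\beta)$ and an averaging rule with $\|\mu\|\le n^C$ such that, for all large $n$:*

1. *The rule satisfies $x(O)\ge c-e-o(1)$ for every $n$-player requirement in $\mathcal K$.*
2. *Its sampled version makes at most $n^C$ nonadaptive queries. With probability at least $1-2^{-n}$, it satisfies these inequalities for all requirements of the given game at once, even under noise $n^{-C}$.*

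The proof is in Appendix A.

**Corollary 4.4 (Least core).** *Let $\mathcal C$ be regular, and let $\theta,\beta$ be as above. Suppose an algorithm with at most $\exp(n^\beta)$ queries guarantees*
$$
\mathbb E\,\hat\varepsilon_v(x)\le\rho\varepsilon^*(v)+b+o(1)
$$
*for all $v\in\mathcal C$ under noise $n^{-\theta}$. Then an averaging rule with polynomially many samples guarantees $\hat\varepsilon_v(x)\le\rho\varepsilon^*(v)+b+o(1)$ on $\mathcal C$ with probability at least $1-2^{-n}$.*

*Proof.* Since $|u(N)|\le2$, the equal split has maximum excess at most $3$. If $\|x\|_1>10$, the players with negative payoff have excess greater than $3$. Replacing such outputs by the equal split preserves the guarantee and bounds the output norm. Now apply Theorem 4.3. ∎

In particular, suppose such an algorithm approximates the nucleolus, or any other least-core selector, to expected $\ell_1$ error $o(1)$ on $\mathcal C$. Then some averaging rule has maximum excess $\varepsilon^*+o(1)$ on $\mathcal C$.

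### 4.2 Model access and the role of noise

Attribution methods often have access to the model. We represent this by giving the algorithm a Boolean circuit that computes $u$, with rational values. We use the following assumption.

> **(H)** For every $d$ and all sufficiently large $m$, no circuit of size $m^d$ decides all satisfiability instances of size at most $m$.

**Theorem 4.5 (Model access).** *Assume* (H), *and fix $0<\theta<2/3$. Suppose a randomized polynomial-time algorithm receives a circuit for $u$ and returns an efficient payoff with $\|x\|_1\le\mathrm{poly}(n)$. If it has error $e+o(1)$ on a specification $\mathcal K$ under noise $n^{-\theta}$, then both conclusions of Theorem 4.3 hold, with $C=C(\theta)$.*

With more accurate values, pairwise interactions become measurable and can help.

**Proposition 4.6 (The noise threshold).** *There is a specification of order-two games with the following properties. For every $\theta>1$, an algorithm with polynomial budget has error $o(1)$ under noise $n^{-\theta}$. For $n\ge4$, every averaging rule, evaluated exactly, misses some requirement by at least $1/4-1/n$.*

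The proofs are in Appendices B and C.

## 5 Identifying harmful groups under bounded-order interactions

The *profile* of a requirement $(v,O,c)$ is the polynomial
$$
f(y_1,y_2)=F(y_1\mathbf 1_O+y_2\mathbf 1_{N\setminus O}).
$$
It satisfies $|f|\le1$ on $[0,1]^2$, $f(t,t)=g(t)$, and $\partial_1f(t,t)=\psi_O(t)$. Let $\mathcal P$ be the convex hull of the pairs $(f,c)$ arising from $\mathcal K$. For any such $f$, write $g_f(t)=f(t,t)$.

If all games in $\mathcal K$ have order at most $k$, then $\mathcal P$ lies in a space of dimension $O(k^2)$. Define $\Gamma$ as the larger of $0$ and
$$
\sup\bigl\{c-\alpha f(1,1):\ (f,c)\in\overline{\mathcal P},\ \alpha\in[0,1],\ \partial_1f(t,t)=\alpha g_f'(t)\text{ for all }t\bigr\}.\tag{2}
$$
The constraint says that the group looks like a fraction $\alpha$ of the population at every inclusion rate. The objective is its shortfall under the equal split.

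**Theorem 5.1 (Optimal error).** *Let $\mathcal K$ be a specification of games of order at most a constant $k$. Fix $1/2<\theta<2/3$ and $0<\beta<2/3-\theta$. Under noise $n^{-\theta}$:*

1. *Every algorithm with budget $\exp(n^\beta)$ has error at least $\Gamma-o(1)$.*
2. *For every $\delta>0$, a sampled averaging rule has error at most $\Gamma+\delta$ for all large $n$. It runs in polynomial time and selects its weights from a finite table that is independent of $n$.*

The proof is in Appendix C.

**Example.** Split the players into halves $A$ and $D$, and let $y_1,y_2$ be the fractions of each half present in $S$. The game $v(S)=(y_1-y_2)^3$ has order three, and $D$ is a $1$-contextual distractor. The payoff $x(S)=\frac34(y_1-y_2)$ has maximum excess $1/4$. Hence every least-core payoff gives $D$ at most $-3/4$.

The profiles for $O=A$ converge to $(y_1-y_2)^3$, which satisfies the constraint in (2). So, on order-three games with values in $[-1,1]$, an algorithm as in Theorem 5.1 cannot guarantee an additive least-core error below $3/4-o(1)$. Nor can it guarantee $x(D)\le-\sigma$ for any fixed $\sigma>0$.

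## 6 Application to XOS games

A game is *XOS* if $v(S)=\max_j a^j(S)$ for finitely many vectors $a^j\in\mathbb R^N$. Negative entries are allowed, so these games can contain distractors. Here we identify an optimal rule explicitly and need no noise assumption.

**Theorem 6.1 (XOS games).** *Let $\lambda=3.146\ldots$ be the root greater than $1$ of $\lambda-\ln\lambda=2$, and fix $\delta>0$.*

1. *Rule (1), with $\mu$ the uniform probability measure on $[1/\lambda,1]$, satisfies $\hat\varepsilon_v(x)\le(1+\lambda)\varepsilon^*(v)$ on every XOS game. With $O(n^3/\delta^2)$ exact nonadaptive queries, it achieves the factor $1+\lambda+\delta$ in expectation.*
2. *Achieving the factor $1+\lambda-\delta$ in expectation requires $\exp(\Omega(n))$ exact queries, even on monotone XOS games.*
3. *The worst-case factor of the Shapley value on XOS games is $\Theta(\log n)$.*

The optimal rule is the Shapley average restricted to inclusion rates above $31.8\%$, followed by an equal correction for efficiency. The proof is in Appendix D.

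## 7 Conclusion

For specifications closed under mixing and merging, signed averaging attains every worst-case guarantee of a subexponential-query algorithm that tolerates noise $n^{-\theta}$ with $\theta<1$. In this setting, the search for a scalable least-core method reduces to choosing weights over inclusion rates.

**Limitations and future work.** Theorem 4.3 compares worst-case guarantees, not payoffs on individual games. It does not show that the weights are efficiently computable, and the resulting rule may tolerate less noise than the original algorithm. The closure assumptions exclude promises such as a fixed small number of distractors. Our distractor guarantees concern harm in the complete context $N\setminus D$. Harm in an arbitrary context, the case $\theta=1$, and model access for $2/3\le\theta<1$ remain open.

## A Averaging and hidden coalitions

We use Markov's inequality for polynomials: if $h$ has degree at most $k$, then $\|h'\|_\infty\le2k^2\|h\|_\infty$ on $[0,1]$. Define
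$$
\mathcal T_k=\{(2j-1)/(4k^2):1\le j\le2k^2\}.
$$
Every point of $[0,1]$ is within $1/(4k^2)$ of this grid. Consequently,
$$
\|h\|_\infty\le2\max_{t\in\mathcal T_k}|h(t)|.\tag{3}
$$

### A.1 A minimax alternative

For a requirement $z=(v,O,c)$, write $f_z$ for its profile, $c_z=c$, and $\alpha_z=|O|/|N|$.

**Lemma A.1.** *Let $\mathcal Z$ be a set of requirements of order at most $k$. Let $0<\kappa\le1$ and $\delta\ge0$. At least one of the following holds.*

**(a)** *There is an averaging rule that selects $\mu$ from a finite table of measures on $\mathcal T_k$, with $\|\mu\|\le8/\kappa$, and gives $x(O)\ge c-\delta-2\kappa$ for all $(v,O,c)\in\mathcal Z$. This remains true when it is run on estimates $\hat V,\hat\psi_i$ satisfying*
$$
|\hat V-v(N)|\le\kappa,\qquad \sum_i|\hat\psi_i(t)-\psi_i(t)|\le\kappa^2/16\quad(t\in\mathcal T_k).
$$

**(b)** *Some finite convex combination $(f,c,\alpha)$ of the triples $(f_z,c_z,\alpha_z)$ satisfies*
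$$
c-\alpha f(1,1)>\delta-\kappa,\qquad |\partial_1f(t,t)-\alpha g_f'(t)|\le\kappa\quad(0\le t\le1).
$$

*Proof.* For $s\in(\kappa^2/8)\mathbb Z^{\mathcal T_k}$, let $\mathcal Z_s$ contain the requirements with $|g'(t)-s_t|\le\kappa/4$ on the grid. Only finitely many $\mathcal Z_s$ are nonempty, because $|g'|\le2k^2$. For $z\in\mathcal Z_s$, put
$$
a_z=c_z-\alpha_zv(N)\le2,\qquad h_z(t)=\psi_O(t)-\alpha_zs_t .
$$

Suppose first that, for every $s$, some $\mu^s$ with $\|\mu^s\|\le8/\kappa$ satisfies $a_z-\langle\mu^s,h_z\rangle\le\delta$ on all of $\mathcal Z_s$. Take $\mu^s=0$ when $\mathcal Z_s$ is empty. The rule rounds $\hat g'=\sum_i\hat\psi_i$ to the nearest lattice point $s$ and uses $\mu^s$. Then $|\hat g'-s|\le\kappa^2/16$ and $|g'-s|\le\kappa^2/8$ on the grid. Each requirement $z\in\mathcal Z$ of the given game therefore lies in $\mathcal Z_s$, and
$$
x(O)=\alpha_z\hat V+\langle\mu^s,\hat\psi_O-\alpha_z\hat g'\rangle
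\ge\alpha_zv(N)+\langle\mu^s,h_z\rangle-\kappa-\frac8\kappa\cdot\frac{\kappa^2}8 .
$$
This proves (a).

Otherwise, fix $s$ for which no such measure exists. The ball $\|\mu\|\le8/\kappa$ is compact, so finitely many of the constraints are already infeasible. The minimax theorem gives a probability vector $p$ on them such that
$$
\sum_zp_za_z-\frac8\kappa\max_{t\in\mathcal T_k}\Bigl|\sum_zp_zh_z(t)\Bigr|>\delta .
$$
Let $(f,c,\alpha)=\sum_zp_z(f_z,c_z,\alpha_z)$. Since $a_z\le2$ and $\delta\ge0$, we obtain $|\partial_1f(t,t)-\alpha s_t|\le\kappa/4$ on the grid. Also $|g_f'(t)-s_t|\le\kappa/4$ there. Inequality (3) now gives the second condition in (b).

Similarly, $|g_{f_z}'-g_f'|\le\kappa/2$ on the grid, and hence $|g_{f_z}'-g_f'|\le\kappa$ on $[0,1]$. Integrating gives $|f_z(1,1)-f(1,1)|\le\kappa$. Thus $c-\alpha f(1,1)\ge\sum_zp_za_z-\kappa>\delta-\kappa$. ∎

### A.2 Spreading a profile over many players

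Let $N=[n]$, $0<\alpha<1$, and $0<\xi\le1/2$. A coalition $S$ is *balanced* for $A\subseteq N$ if
$$
\bigl||S\cap A|-\alpha|S|\bigr|\le\xi\alpha(1-\alpha)n .
$$
Call $A$ *typical* if $N$ is balanced for $A$.

For typical $A$, put $\alpha'=|A|/n$. Then $|\alpha'-\alpha|\le\xi\alpha(1-\alpha)\le\xi/4$, so $\alpha'(1-\alpha')\ge\alpha(1-\alpha)/2>0$. For a coalition $S$, define
$$
y_1=\frac{|S\cap A|}{|A|},\qquad y_2=\frac{|S\setminus A|}{n-|A|},\qquad t=\frac{|S|}n,\qquad d=y_1-y_2 .
$$
We have $y_1-t=(1-\alpha')d$ and $y_2-t=-\alpha'd$. If $S$ is balanced, then
$$
|d|=\frac{\bigl||S\cap A|-\alpha'|S|\bigr|}{n\alpha'(1-\alpha')}\le4\xi .
$$

**Lemma A.2.** *Let $(f,c)\in\mathcal P$, let $A$ be typical, and set $v_A(S)=f(y_1,y_2)$. Then $(v_A,A,c)\in\mathcal K$. If $f$ has degree at most $k$ and $|\partial_1f(t,t)-\alpha g_f'(t)|\le\xi$ on $[0,1]$, then every balanced $S$ satisfies*
$$
|v_A(S)-g_f(|S|/n)|\le40k^4\xi^2 .
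$$

*Proof.* Suppose first that $(f,c)$ comes from one requirement $(v,O,c)$. Map each player of $O$ independently and uniformly into $A$, and each other player independently and uniformly into $N\setminus A$. For this random map $\pi$, we have $\pi^{-1}(A)=O$ and $\mathbb E\,v^\pi(S)=f(y_1,y_2)$. Merging and mixing give $(v_A,A,c)\in\mathcal K$. One more application of mixing covers all of $\mathcal P$.

For the estimate, expand $f$ at $(t,t)$. The linear term is $d\,(\partial_1f(t,t)-\alpha'g_f'(t))$. Since $|g_f'|\le2k^2$, its absolute value is at most $4\xi(\xi+k^2\xi/2)$.

Two applications of Markov's inequality bound every second partial derivative of $f$ by $4k^4$. As $|y_1-t|+|y_2-t|=|d|$, the remainder is at most $2k^4d^2\le32k^4\xi^2$. Adding the two bounds proves the claim. ∎

**Lemma A.3.** *Let $u_0$ be a game. For each typical $A$, let $u_A$ agree with $u_0$ on all coalitions balanced for $A$. Suppose*
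$$
p:=2\exp\bigl(-\xi^2\alpha(1-\alpha)n/3\bigr)<1 .
$$
*For every algorithm with budget $Q$, there is a typical $A$ such that its output on $u_A$ satisfies*
$$
\mathbb E\,x(A)\le\alpha u_0(N)+2Q(Q+1)p .
$$

*Proof.* Include each player in $A$ independently with probability $\alpha$. By Bernstein's inequality, any fixed coalition is unbalanced with probability at most $p$.

Run the algorithm on $u_0$. Its queries and its output $x^0$ are independent of $A$, so $\mathbb E\,x^0(A)=\alpha u_0(N)$. With probability at least $1-(Q+1)p$, the set $A$ is typical and every query is balanced. On this event, the run on $u_A$ with the same random bits is identical.

Let $Y$ be the payoff of $A$ in the run on $u_A$ when $A$ is typical, and let $Y=Q$ otherwise. Then $\mathbb EY\le\alpha u_0(N)+2Q(Q+1)p$. Since $Y\le Q$ always, some typical $A$ has $\mathbb E[Y\mid A]\le\mathbb EY$. ∎

Under the hypotheses of Lemma A.2, we apply Lemma A.3 to the *masked games*
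$$
u_0(S)=g_f(|S|/n),\qquad
u_A(S)=\begin{cases}u_0(S),&S\text{ balanced for }A,\\ v_A(S),&\text{otherwise.}\end{cases}
$$
They satisfy $\|u_A-v_A\|_\infty\le40k^4\xi^2$.

### A.3 Proof of Theorem 4.3

We construct the rule for $m$ players from the algorithm's guarantee on $n=m^a$ players, where $a>5/(1-\theta-\beta)$ is a fixed integer. Let $e_n=e+o(1)$ be the algorithm's error at size $n$. Apply Lemma A.1 to all $m$-player requirements in $\mathcal K$, with
$$
k=m,\qquad \kappa=\xi=(40m^4n^\theta)^{-1/2},\qquad\delta=e_n+2/m .
$$

Suppose (b) holds. Every $\alpha_z$ lies in $[1/m,1-1/m]$, so $\alpha(1-\alpha)\ge1/(2m)$. The masked games on $n$ players are within $n^{-\theta}$ of $v_A$, and
$$
\xi^2\alpha(1-\alpha)n/3\ge n^{1-\theta}/(240m^5).
$$
By the choice of $a$, the right side divided by $n^\beta$ tends to infinity. For large $m$, Lemmas A.2 and A.3 and the algorithm's guarantee give
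$$
c-e_n\le\mathbb E\,x(A)\le\alpha f(1,1)+1/m .
$$
This contradicts $c-\alpha f(1,1)>e_n+2/m-\xi$.

Thus (a) holds for all large $m$. The rule has error $e_n+O(1/m)$, and $\|\mu\|\le8/\xi$ is polynomial in $m$.

It remains to obtain the estimates in (a). It suffices to estimate each of the $2m^3$ numbers $\psi_i(t)$ within $\xi^2/(16m)$. Noise of size $\xi^2/(64m)$ uses at most half of this allowance. By Hoeffding's inequality, $O(m^3/\xi^4)$ sampled marginal contributions per number suffice with total failure probability at most $2^{-m}$. Query $\hat V$ directly. All these queries can be chosen in advance. ∎

## B Algorithms with model access

We use three published results.

1. **List decoding** (Guruswami and Rudra, 2011). For fixed $\nu>0$, there are binary linear codes of dimension $K$ and length $n=O((K/\eta)^{3+\nu})$, constructible in time $\mathrm{poly}(K/\eta)$. Within the same time bound, one can list all messages whose codewords agree with a given word on at least $(1/2+\eta)n$ coordinates.
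2. **Large Fourier coefficients** (Goldreich and Levin, 1989). Given query access to a possibly randomized function $\mathbb F_2^K\to[-1,1]$, one can list all characters whose correlation with it has magnitude at least $\zeta$, with probability $2/3$, in time $\mathrm{poly}(K/\zeta)$.
3. **Isolation** (Valiant and Vazirani, 1986). A randomized polynomial-time reduction adds parity constraints to a satisfiable instance with $m$ variables and leaves exactly one solution with probability $\Omega(1/m)$.

**Proof of Theorem 4.5.**

**Parameters.** Choose $\nu>0$ with $\theta(3+\nu)<2$. For a large constant $a$, put
$$
\xi=m^{-a},\quad \ell=\lceil\log_2(4m^2/\xi)\rceil,\quad K=m+1,\quad\eta=\xi/(4m\ell).
$$
Take the code in result 1 and delete any identically zero coordinates. It remains list-decodable, since these coordinates can be restored as zeros before decoding. Its length satisfies $m<n=O((m^2\ell/\xi)^{3+\nu})$. For $a$ sufficiently large in terms of $\theta$ and $\nu$, and all large $m$,
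$$
41m^4\xi^2\le n^{-\theta}.
$$

Let $e_n=e+o(1)$ be the algorithm's error at size $n$. Apply Lemma A.1 to the $m$-player requirements, with $k=m$, $\kappa=\xi/2$, and $\delta=e_n+2/m$. If (a) holds for all large $m$, we finish as in Appendix A.3. We show that (b), for large $m$, gives polynomial-size circuits for satisfiability instances of size at most $m$. By (H), this can happen for only finitely many $m$.

Take $(f,c,\alpha)$ from (b), and round $\alpha$ toward $1/2$ to a multiple of $2^{-\ell}$. Then $\alpha(1-\alpha)\ge1/(2m)$ and $|\partial_1f(t,t)-\alpha g_f'(t)|\le\xi$. Round the values of the masked games to precision $\xi^2$, keeping the empty coalition at zero. Let $V$ be the rounded value of $u_0(N)$. We still have
$$
\|u_A-v_A\|_\infty\le n^{-\theta},\qquad c-\alpha V\ge e_n+1/m .
$$

**Encoding a coalition.** Identify messages with the field $\mathbb F=\mathbb F_{2^K}$. Coordinate $i$ of the codeword of $z$ is $\operatorname{Tr}(\chi_iz)$ for some $\chi_i\ne0$. Fix $\omega_1,\ldots,\omega_\ell\in\mathbb F$ that are independent over $\mathbb F_2$. For $s\in\{0,1\}^\ell$, write $\omega_s=\sum_js_j\omega_j$.

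Let $A(z)$ contain player $i$ when the bits $\operatorname{Tr}(\chi_i\omega_jz)$, for $1\le j\le\ell$, spell an integer below $\alpha2^\ell$. This threshold set is a disjoint union of at most $\ell$ subcubes. The indicator of a subcube has Fourier $\ell_1$ norm one. Hence there are coefficients $h_s$ with $\sum_s|h_s|\le\ell$ such that
$$
\mathbf 1[i\in A(z)]-\alpha=\sum_{s\ne0}h_s(-1)^{\operatorname{Tr}(\chi_i\omega_sz)}.\tag{B.1}
$$

If $S$ is unbalanced for $A(z)$, then (B.1) gives some $s\ne0$ with
$$
\Bigl|\sum_{i\in S}(-1)^{\operatorname{Tr}(\chi_i\omega_sz)}\Bigr|>\frac{\xi n}{2m\ell}=2\eta n .
$$
The vector $\mathbf 1_S$ is the average of the sign vectors $\mathbf 1$ and $2\mathbf 1_S-\mathbf 1$. So the codeword of $\omega_sz$, written in signs, agrees with one of these vectors or their negatives on at least $(1/2+\eta)n$ coordinates.

Decode these four words and divide the results by every nonzero $\omega_s$. In polynomial time, this produces a list $L(S)$ containing every $z$ for which $S$ is unbalanced. In particular, $A(z)$ is typical for all but polynomially many $z$.

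**Building the circuit.** Let $\varphi$ be a polynomial-size predicate on $m$ bits with a unique solution $w$. Append a bit equal to one, so that $w\in\mathbb F\setminus\{0\}$. For each $r\ne0$, build the following circuit.

> On input $S$, look for $z\in L(S)$ such that $z/r$ satisfies $\varphi$. If one is found and $A(z)$ is typical, return $u_{A(z)}(S)$. Otherwise return $u_0(S)$.

The required values depend only on $|A(z)|$, $|S\cap A(z)|$, and $|S|$, so they can be stored in a polynomial-size table. The circuit can be built without knowing $w$. It always returns $V$ on $N$, and it computes $u_{A(rw)}$ whenever $A(rw)$ is typical.

**Recovering the solution.** Let $X_i(r)$ be the expected payoff of $i$ when the algorithm receives this circuit, and put $X_i(0)=V/n$. For all but polynomially many $r$,
$$
\sum_iX_i(r)\bigl(\mathbf 1[i\in A(rw)]-\alpha\bigr)\ge c-e_n-\alpha V\ge1/m .
$$
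Payoffs are polynomially bounded, so the mean over uniform $r\in\mathbb F$ is at least $1/(2m)$. By (B.1), some $i$ and $s\ne0$ satisfy
$$
\bigl|\mathbb E_r\,X_i(r)(-1)^{\operatorname{Tr}(\chi_i\omega_swr)}\bigr|\ge\frac1{2mn\ell}.
$$
Apply result 2 to each rescaled payoff coordinate. With probability at least $2/3$, one list contains $\chi_i\omega_sw$. Dividing by all possible $\chi_i\omega_s$ and testing $\varphi$ recovers $w$.

Result 3 extends this procedure to all satisfiable instances of size at most $m$. Repeating it and fixing the random bits gives a polynomial-size circuit for satisfiability, as required. ∎

## C Bounded order and the noise threshold

### C.1 Proof of Theorem 5.1

**Lower bound.** Assume $\Gamma>0$. By compactness, some $(f^0,c^0,\alpha^0)$ attains (2). Let $\alpha$ be the point of $[n^{-1/3},1-n^{-1/3}]$ nearest to $\alpha^0$. Choose $(f,c)\in\mathcal P$ within $1/n$ of $(f^0,c^0)$ in every coefficient. Then
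$$
c-\alpha f(1,1)=\Gamma-o(1),\qquad |\partial_1f(t,t)-\alpha g_f'(t)|=O(n^{-1/3}).
$$
Set $\xi=(40k^4n^\theta)^{-1/2}$. Since $\theta<2/3$, Lemma A.2 applies for large $n$. Moreover, $\xi^2\alpha(1-\alpha)n=\Omega(n^{2/3-\theta})$. Lemma A.3 therefore gives error at least $\Gamma-o(1)$.

**Upper bound.** Apply Lemma A.1 to all of $\mathcal K$, with $\Gamma+\delta/2$ in place of its parameter $\delta$. Suppose (b) held along a sequence $\kappa\to0$. The corresponding triples are bounded. A limit point would be feasible in (2) with objective at least $\Gamma+\delta/2$, which is impossible. Hence (a) holds for some fixed $\kappa\le\delta/8$. Rounding the finite table to rationals costs arbitrarily little.

Let $r=u-v$, with $\|r\|_\infty\le\tau$. At inclusion rate $t$, the functions $(\mathbf 1[i\in S]-t)/\sqrt{t(1-t)}$ are orthonormal. The coefficients of $r$ on them are $\sqrt{t(1-t)}\,\psi_i^r(t)$, where $\psi_i^r$ is the mean marginal contribution in $r$. Bessel's inequality and Cauchy–Schwarz give
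$$
\sum_i|\psi_i^r(t)|\le\tau\sqrt{\frac n{t(1-t)}}.\tag{4}
$$
This is $o(1)$ on the fixed grid $\mathcal T_k$, because $\theta>1/2$. With $O(n^2\log n)$ samples per player and grid point, the accuracy in (a) holds with probability at least $1-n^{-2}$. The output always has norm $O(n)$, so failures cost $o(1)$ in expectation. ∎

### C.2 Proof of Proposition 4.6

Take the requirements $(v,O,1/4)$ with
$$
v(S)=a(S)+q(S),\qquad q(S)=\sum_{i\in S,\ j\notin S}w_{ij},
$$
where $w$ is symmetric and the following conditions hold.

- The vector $a$ is nonnegative, and $a(N)=1/2$.
- Pairs separated by $O$ have nonnegative weights with total $1/4$.
- All other pairs have nonpositive weights with total at least $-1/4$.

These conditions are preserved by mixing and merging.

**Averaging fails.** Take $|O|=2$ and let $a$ be uniform. Spread weight $1/4$ uniformly over the separated pairs, and weight $-1/8$ uniformly within each side. Then $\sum_{j\ne i}w_{ij}=0$ for every $i$. Hence
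$$
\psi_i(t)=a_i+(1-2t)\sum_{j\ne i}w_{ij}=\frac1{2n}.
$$
Every averaging rule gives $x(O)=1/n$.

**Another algorithm succeeds.** Let $\tau=n^{-\theta}$. By uniform sampling, estimate all Fourier coefficients of $u$ of degree at most two within $n^{-3}$, with failure probability at most $1/n$. There are at most $n^2$ such coefficients. By Parseval's identity and Cauchy–Schwarz, the resulting polynomial is uniformly within $\zeta=n\tau+1/n=o(1)$ of $v$.

Choose any requirement $(v',O',1/4)$ whose game is within $\zeta$ of this polynomial. This step needs no queries. If none exists, return the equal split. Otherwise give each player the total positive weight incident to it in $v'$. These payoffs sum to $1/2$. Then add an equal share of $u(N)-1/2$.

On success, $\|v-v'\|_\infty\le2\zeta$. Since $q(S)=\frac12(v(S)+v(N\setminus S))-\frac14$, we obtain $q'(O)\ge1/4-2\zeta$. Thus $O$ separates positive pairs of $v'$ with at least this total weight. Each such pair contributes its weight to the payoff of $O$, so $x(O)\ge1/4-2\zeta-\tau$. Outputs have bounded norm, so the expected error is $o(1)$. ∎

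## D Proof of Theorem 6.1

### D.1 The truncated Shapley value

Subtracting an additive game preserves the XOS property and shifts the rule by the same vector. We may therefore subtract a least-core payoff and assume $v(N)=0$ and $v\le E:=\varepsilon^*(v)$. XOS games are subadditive, so $v(S)\ge-v(N\setminus S)\ge-E$ as well.

Let $a^S$ attain the maximum that defines $v(S)$. For $i\in S$, we have $v(S)-v(S\setminus\{i\})\le a_i^S$. If $S$ is sampled at rate $t$, then every $W\subseteq N$ satisfies
$$
t\psi_W(t)=\mathbb E\sum_{i\in S\cap W}\bigl(v(S)-v(S\setminus\{i\})\bigr)
\le\mathbb E\,a^S(S\cap W)\le\mathbb E\,v(S\cap W)\le E.\tag{D.1}
$$

Put $\phi_i=\int\psi_i\,d\mu$. Then
$$
\phi(W)\le\frac{E\ln\lambda}{1-1/\lambda},\qquad
-\phi(N)=\frac{g(1/\lambda)}{1-1/\lambda}\le\frac E{1-1/\lambda}.
$$
Since $1+\ln\lambda=\lambda-1$,
$$
x(W)=\phi(W)-\frac{|W|}n\phi(N)\le\lambda E .
$$
The excess of any $O$ is $v(O)+x(N\setminus O)\le(1+\lambda)E$.

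Each marginal contribution lies in $[-2E,2E]$. With $M$ samples per player, $\mathbb E\|\hat\phi-\phi\|_1\le2En/\sqrt M$. No coalition's payoff changes by more than $\|\hat\phi-\phi\|_1$. Taking $M=\lceil4n^2/\delta^2\rceil$ proves statement 1.

### D.2 The matching lower bound

Fix a small $\omega\in(0,0.01)$. Use the notation of Appendix A.2 with $\alpha=\omega/2$ and $\xi=\omega/32$, and let $A$ be typical. Then $\alpha'\le\omega$. Call a nonempty coalition *central* if $|y_1-y_2|\le\zeta:=\omega/8$. Every nonempty balanced coalition is central.

Define
$$
G(t)=\begin{cases}1,&t\le1/\lambda,\\2+\ln(\lambda t)-\lambda t,&t>1/\lambda,\end{cases}
\qquad B(t)=\bigl(\lambda(t-\omega)-1\bigr)_+ .
$$
The function $G$ is nonincreasing, with $G(1)=0$ and $-G'(t)=\lambda-1/t$ for $t>1/\lambda$.

For $T\subseteq S$, let $(z_1,z_2,s)$ be the coordinates of $T$ corresponding to the coordinates $(y_1,y_2,t)$ of $S$. When $S$ is central and $t\ge\omega$, put $p=z_1/y_1$ and $q=z_2/y_2$. Both lie in $[0,1]$. Define additive functions on the subsets of $S$ by
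$$
a^S(T)=\begin{cases}
|T|/|S|,&S\text{ central},\ t<\omega,\\
G(t)p+B(t)(p-q),&S\text{ central},\ t\ge\omega,\\
(1+\lambda)z_1,&S=A.
\end{cases}
$$
Let $u_A(T)$ be the maximum of $a^S(T)$ over these sets $S\supseteq T$. Extending each $a^S$ by sufficiently negative entries outside $S$ shows that $u_A$ is XOS. Also $u_A(A)\ge1+\lambda$.

**Central coalitions reveal only their size.** We claim that $u_A(T)=G(s)$ for central $T$. Since $a^T(T)=G(s)$, it suffices to show $a^S(T)\le G(s)$ in each case.

- If $S=A$, then $z_1\le\zeta$, so $a^S(T)\le1=G(s)$.
- If $S$ is central and $t<\omega$, again $a^S(T)\le1=G(s)$.
- If $S$ is central, $t\ge\omega$, and $B(t)=0$ or $p\le q$, then $a^S(T)\le G(t)\le G(s)$.

In the remaining case, $B(t)>0$ and $w:=p-q>0$. Then $y_1\ge1/4$, so
$$
w=\frac{(z_1-z_2)y_2+z_2(y_2-y_1)}{y_1y_2}\le8\zeta=\omega .
$$
Since $1-q\ge w$ and $(1-\alpha')y_2=t-\alpha'y_1\ge t-\omega$,
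$$
t-s\ge(1-\alpha')y_2(1-q)\ge(t-\omega)w .
$$
On $[t-\omega,t]$, we have $-G'\ge\lambda-1/(t-\omega)>0$. Integrating over the last $(t-\omega)w$ of this interval gives $G(s)-G(t)\ge wB(t)$. This proves the claim, and in particular $u_A(N)=0$.

**The least-core value is close to at most one.** Consider the efficient payoff $x^*(T)=\lambda(z_1-z_2)$. We bound $a^S(T)-x^*(T)$.

For $S=A$, it is at most $1$. For central $S$ with $t<\omega$, it is at most $1+\lambda(\omega+\zeta)$. In the remaining case, write $G=G(t)$ and $B=B(t)$. Then
$$
\begin{aligned}
a^S(T)-x^*(T)&=p(G+B-\lambda y_1)+q(\lambda y_2-B)\\
&\le(G+B-\lambda t)_++(\lambda t-B)+2\lambda\zeta\\
&=\max\{G,\lambda t-B\}+2\lambda\zeta\ \le\ 1+2\lambda\omega .
\end{aligned}
$$
Here we used $0\le\lambda t-B\le1+\lambda\omega$. Hence $\varepsilon^*(u_A)\le1+2\lambda\omega$.

**Conclusion.** We have $u_A\le x^*+1+2\lambda\omega<5$ and $u_A\ge a^N\ge-3$. On these games, replacing any output of norm greater than $20$ by zero cannot increase its maximum excess.

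Apply Lemma A.3 with $u_0(S)=G(|S|/n)$ for nonempty $S$. There is $c_\omega>0$ such that every algorithm with at most $\exp(c_\omega n)$ queries has $\mathbb E\,x(A)\le o(1)$ for some typical $A$. Its approximation factor is at least
$$
\frac{1+\lambda-o(1)}{1+2\lambda\omega}.
$$
Take $\omega$ small in terms of $\delta$. Finally, adding a sufficiently large common multiple of $|S|$ makes all these games monotone XOS. This only translates payoffs, which proves statement 2.

### D.3 The Shapley value

Under the normalization of Appendix D.1, inequality (D.1) and the bound on marginal contributions give $\psi_W(t)\le E\min\{1/t,2n\}$. Integrating bounds the Shapley payoff of every $W$ by $E(1+\ln 2n)$. The approximation factor is therefore at most $2+\ln 2n$.

For the lower bound, take $|W|=\lfloor n/2\rfloor$ and $v(S)=|S\cap W|/|S|$ for nonempty $S$. This game is XOS: for each $S$, use entries $1/|S|$ on $S\cap W$, zero on $S\setminus W$, and sufficiently negative entries outside $S$. The equal split shows that $\varepsilon^*\le1$.

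A player outside $W$ who joins a uniformly random set of $j\ge1$ other players contributes $-|W|/((n-1)(j+1))$ on average. Its contribution to the empty set is zero. Since $v(N\setminus W)=0$, the excess of $N\setminus W$ under the Shapley value is
$$
\frac{|W|(n-|W|)}{n(n-1)}\sum_{j=2}^n\frac1j\ \ge\ \frac14\sum_{j=2}^n\frac1j .
$$
This proves statement 3. ∎
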